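# Provable Data Clustering via Reweighted Innovation Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovation search is known to separate heavily intersected subspaces when the data are noiseless and satisfy several incoherence conditions. This paper shows that, once the data points are reweighted, it finds groups with small intersection in arbitrary data. For noisy data, the dimension of the intersection between two groups is measured by a difference of log-determinants, which is a Gaussian mutual information. We prove an approximate max-flow min-cut theorem for this quantity. It yields a polynomial-time $O(\log^3(2\kappa)\log^2N)$-approximation of the sparsest cut, where $N$ is the number of points and $\kappa$ is the condition number of the regularized Gram matrix. The general bound for submodular functions is $O(\sqrt{N/\log N})$. We also remove every incoherence condition from the deterministic union-of-subspaces model. Under a volume condition inside each cluster, subspaces of dimension $m$ are recovered from $2m$ points each, even when the dimension of intersection is linear in $m$.

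## I. Introduction

Subspace clustering divides a set of vectors into groups that lie near low-dimensional subspaces. The task becomes difficult when the spans of the groups intersect. Li, Rahmani and Li [1] showed that Innovation Pursuit tolerates an intersection whose dimension is linear in that of the subspaces, provided that the remaining, innovative, components are sufficiently incoherent. Their analysis raises a more basic question. If the data can be divided into groups whose spans have a relatively small intersection, does this fact alone allow an efficient algorithm to find such a division? We study this question for arbitrary noisy data and for the union-of-subspaces model.

### A. Previous Work

Sparse subspace clustering [2], [3] and thresholding of inner products [4] build an affinity graph whose analysis requires the subspaces to have small affinity. Innovation Pursuit [5], [1] instead computes, for each data point $d_i$, a direction
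$$\min_c\ \|c^\top D\|_1\quad\text{subject to}\quad c^\top d_i=1, \tag{1}$$
and uses $|c^\top d_j|$ as the affinity between points $i$ and $j$. The guarantees of [1] concern noiseless data. They restrict the coherence of the innovative components and the angle between each point and the other subspaces. They exclude false connections, but do not show that each cluster is connected.

The least-squares form of (1) gives the factorization method of Costeira and Kanade [6], and Rahmani [7] analyzed the two forms together. Moment methods avoid angle conditions for Gaussian data, at a cost that grows rapidly with the number of clusters [8]. Hardt and Moitra [9] reweighted the data points to recover a single subspace among outliers.

Other methods optimize an explicit objective. Lossy-coding segmentation [10] uses a log-determinant as a noise-aware substitute for rank. Cut functions of this kind are symmetric and submodular, so they can be minimized exactly [11], but the minimizer may cut off a single point. For the normalized problem, Svitkina and Fleischer [12] obtained the ratio $O(\sqrt{N/\log N})$ and proved it optimal for algorithms that only evaluate a general submodular function. Their hard instance is, up to a modular term, the rank function of generic points on two intersecting subspaces.

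Polylogarithmic ratios are known for edge cuts [13], [14], vertex cuts [15] and polymatroidal networks [16], where a network is part of the input. Our rounding follows those papers, and optimizing over reweighted graphs appears in [17]. The new step is to construct a suitable network for a log-determinant.

### B. Contributions

The main result, Theorem 1, makes no modeling assumption. It shows that an average of reweighted innovation affinities captures the sparsest log-determinant cut up to a factor polylogarithmic in $N$ and $\kappa$. A cut of that quality can be found in polynomial time. We know of no earlier ratio that is subpolynomial in both parameters.

Theorems 2 and 3 treat the deterministic union-of-subspaces model. Theorem 2 recovers almost all labels under adversarial noise, and Theorem 3 recovers all labels from noiseless data. In the latter, the dimension of intersection is the only restriction on the relative position of the subspaces.

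### C. Notation and Definitions

The columns of $D\in\mathbb R^{M\times N}$ are $d_1,\dots,d_N$. For $A\subseteq[N]$, write $\bar A$ for its complement and $D_A$ for the corresponding columns. The dimension of intersection across the cut $A$ is
$$\lambda(A)=\operatorname{rank}D_A+\operatorname{rank}D_{\bar A}-\operatorname{rank}D .$$
For an $N\times N$ matrix $\Sigma$ with $I\preceq\Sigma\preceq\kappa I$, define
$$\mathcal I(A)=\ln\det\Sigma_{AA}+\ln\det\Sigma_{\bar A\bar A}-\ln\det\Sigma,\qquad L=\ln\kappa+4 .$$
Thus $\mathcal I(A)$ is twice the mutual information between the two parts of a Gaussian vector with covariance $\Sigma$. For data observed at resolution $\varepsilon$ we take $\Sigma=I+D^\top D/\varepsilon^2$. Then $\mathcal I(A)/\ln(1/\varepsilon^2)\to\lambda(A)$ as $\varepsilon\to0$.

For a symmetric array $w$ and disjoint sets $A,B$, put $w(A,B)=\sum_{i\in A,j\in B}w_{ij}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and entrywise $\ell_1$ norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\sigma_r$ is the $r$-th singular value.

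## II. Analysis of Reweighted Innovation Search

### A. Reweighted Directions of Innovation

Give point $j$ a weight $\omega_j>0$ and replace (1) by
$$\min_c\ \sum_j\omega_j(c^\top d_j)^2+\varepsilon^2\|c\|^2\quad\text{subject to}\quad c^\top d_i=1 .$$
The solution is proportional to $c_i=(\varepsilon^2I+\sum_j\omega_jd_jd_j^\top)^{-1}d_i$. We use two normalizations of the affinity $(c_i^\top d_j)^2$.

**Definition 1.** For $t\in\mathbb R^N$, let $T=\operatorname{diag}(e^{t_i})$ and
$$G(t)=T^{1/2}(\Sigma+T)^{-1}T^{1/2},\qquad w^t_{ij}=G_{ij}(t)^2\quad(i\ne j).$$
For a subspace $\mathcal V\subseteq\mathbb R^N$, let $\Pi(t)$ be the orthogonal projector onto $T^{1/2}\mathcal V$.

When $\Sigma=I+D^\top D/\varepsilon^2$ and $\omega_i=1/(1+e^{t_i})$, the Woodbury identity gives
$$w^t_{ij}=\omega_i(1-\omega_i)\,\omega_j(1-\omega_j)\,(c_i^\top d_j)^2 .$$
When $\mathcal V$ is the row space of $D$ and $\omega_i=e^{t_i}$, the quantity $\omega_i\omega_j(c_i^\top d_j)^2$ tends to $\Pi_{ij}(t)^2$ as $\varepsilon\to0$.

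### B. Theoretical Guarantees With Arbitrary Data

Assign to each pair of points a nonnegative integer demand $q_{ij}$. The demands are not all zero and are bounded by a fixed polynomial in $N$. Define
$$\mathrm{OPT}=\min_{A:\ q(A,\bar A)>0}\ \frac{\mathcal I(A)}{q(A,\bar A)} .$$
Unit demands give the usual normalization $|A||\bar A|$.

**Theorem 1.** *There is $\Gamma=O(L^3\log^2N)$ such that the following hold for every $\Sigma$ with $I\preceq\Sigma\preceq\kappa I$.*

*(a) Some convex combination $w$ of the affinities $w^t$ satisfies*
$$\frac{\mathrm{OPT}}{\Gamma}\,q(A,\bar A)\ \le\ w(A,\bar A)\ \le\ \frac{\mathcal I(A)}{16}\qquad\text{for all }A .$$
*Moreover, the network with capacities $w$ can simultaneously route $(\mathrm{OPT}/\Gamma)q_{ij}$ units between every pair $i,j$.*

*(b) For rational input, a cut with $\mathcal I(A)/q(A,\bar A)\le\Gamma\cdot\mathrm{OPT}$ can be found in expected polynomial time.*

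For unit-norm data and $\varepsilon\ge N^{-O(1)}$, we have $\kappa\le N^{O(1)}$, so the ratio is $O(\log^5N)$. The reduction in [12, Section 3.3] then gives a cut with at least $N/3$ points on each side whose cost is $O(\Gamma)$ times that of the best bisection. Since $\Sigma$ is arbitrary, the theorem also applies to kernel matrices and to splitting a Gaussian model into nearly independent parts.

Consider the extreme case $\kappa\le2$. Here $\mathcal I(A)=\Theta(\|\Sigma_{A\bar A}\|_F^2)$, so the problem contains graph sparsest cut up to constant factors. A recent preprint shows that every constant-factor approximation of the latter is NP-hard [18].

For large $\kappa$, different cuts become visible under different weights. The proof first expresses $\mathcal I(A)$ as an integral of $w^t(A,\bar A)$ over weights that are constant on each side of $A$. Its main step shows that one periodic pattern of weights serves a whole chain of nested cuts at once.

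### C. Data Model and Clustering Algorithm

In the *Deterministic Model*, $D=D^0+Z$, where $Z$ is arbitrary noise. The points form clusters $C_1,\dots,C_K$, each of size $n\ge2m$. The columns of $D^0_{C_k}$ span an $m$-dimensional subspace $\mathcal S_k$. In the *Semi-Random Model*, these columns are independent and uniform on the unit sphere of $\mathcal S_k$.

**Definition 2.** Let the rows of $V_k\in\mathbb R^{m\times n}$ be an orthonormal basis for the row space of $D^0_{C_k}$. The data have *volume parameter* $h$ if every $m\times m$ minor of every $V_k$ has square at least $e^{-hm}$.

This is a quantitative form of general position. It is unchanged when a separate invertible linear map is applied to each cluster, so it carries no information about angles between subspaces. The squared minors sum to one, which forces $h\ge\ln(n/m)$.

Let $X^*_{ij}=1$ when $i$ and $j$ share a cluster, and $X^*_{ij}=0$ otherwise. This ideal affinity matrix lies in the standard relaxation [19]
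$$\mathcal X=\{X\succeq0:\ X_{ij}\ge0,\ X_{ii}=1,\ X\mathbf 1=n\mathbf 1\}.$$
For a target accuracy $\eta\in(0,1)$, put
$$\gamma=\frac{4h}{\eta},\qquad \delta=\frac{\eta^2}{192h},\qquad \Delta=3\delta Km,\qquad R=\gamma\sqrt{2\ln\frac{8n}{\delta m}} .$$

**Algorithm 1: Reweighted Innovation Search**

*Input:* $D$ and the parameters $K,m,h,\eta,r$.

1. Let $\mathcal V$ be the span of the top $r$ right singular vectors of $D$. Choose any $X\in\mathcal X$.
2. Independently draw $g\sim\mathcal N(0,X)$ and $\theta$ uniform on $[0,1]$. Square the entries of $\Pi(\gamma\sqrt\theta\,g)$. Let $\widehat W$ be the average over $\Theta(N^4\log N)$ such draws.
3. If $\langle\widehat W,\mathbf 1\mathbf 1^\top-X\rangle>2\Delta$, replace $X$ by the Frobenius projection of $X+\frac{\Delta}{2N^2}\widehat W$ onto $\mathcal X$ and return to step 2. Allow at most $N^4$ rounds.
4. Cluster the rows of $X$ in the $\ell_1$ metric with a constant-factor $K$-median algorithm [20].

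*Output:* $X$ and the clusters.

For Theorems 2 and 3 we use real arithmetic. We count exponentials, Gaussian sampling, singular value decomposition and projection onto $\mathcal X$ as polynomial-time operations.

### D. Theoretical Guarantees With the Deterministic Model

**Theorem 2.** *Suppose that the data have volume parameter $h$, that $1\le s\le\delta m$, and that $r\ge K(m-s)$. Assume $\sigma_r(D)>0$ and*
$$\|Z\|_F^2\le\tfrac12\,\delta e^{-2R}Km\,\sigma_r(D)^2. \tag{2}$$
*Then, with probability at least $1-1/N$, Algorithm 1 returns $X$ with $\|X-X^*\|_1\le2\eta\|X^*\|_1$ and mislabels $O(\eta N)$ points.*

If each $\mathcal S_k$ meets the sum of the others in dimension at most $s$, then $\operatorname{rank}D^0\ge K(m-s)$. For noiseless data one may therefore take $r=\operatorname{rank}D$, and (2) holds however small the angles are.

When $h$ and $\eta$ are constants, the theorem allows $s$ to be linear in $m$. It also allows the average noise energy per point to be a constant multiple of $\sigma_r(D)^2$. Neither constant depends on $K$.

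## III. Enhancing the Guarantee to Exact Recovery

Without noise, one accurate row of $X$ determines one subspace exactly. Removing that cluster and repeating gives the following result.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that $Z=0$, that the data have volume parameter $h$, and that no point lies on two subspaces. If*
$$\max_k\ \dim\Big(\mathcal S_k\cap\sum_{j\ne k}\mathcal S_j\Big)\le s,\qquad 1\le s\le cm/h,$$
*then all subspaces and labels can be recovered in expected polynomial time. One may take:*

*(a) $h=\ln(B^2Mn)$, if the entries of $D$ are integers of magnitude at most $B$ and any $m$ points of a cluster are linearly independent;*

*(b) $h=O(\ln(n/m))$ in the Semi-Random Model, with probability at least $1-Ke^{-m}$.*

By (a), adversarial points in general position with logarithmically many bits per entry tolerate intersections of order $m/\log(MN)$. By (b), $2m$ random points per cluster tolerate a linear intersection. The admissible fraction is much smaller than the one in [1] for orthogonal innovative components. In exchange, those components may be arbitrarily coherent, and the conclusion is complete recovery.

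## IV. Conclusion

Reweighted directions of innovation turn a log-determinant cut problem into a graph problem, with polylogarithmic loss for arbitrary data. In the union-of-subspaces model, they replace incoherence between clusters by a volume condition within clusters. The bounds still depend on $\log\kappa$ or $h$. We do not obtain a polylogarithmic approximation for the exact function $\lambda$ on arbitrarily ill-conditioned data. Constants and running times have not been optimized, and no experiments are reported.

## Proofs of Theorems and Auxiliary Lemmas

**Lemma 1.** *Let $t,v\in\mathbb R^N$.*

*(a) For every $A$, we have $w^{t+v}(A,\bar A)\le e^{2\|v\|_\infty}w^t(A,\bar A)$.*

*(b) If $U,U',Y$ are pairwise disjoint and $v$ is supported on $Y$, then*
$$\Big|\frac{d}{d\theta}w^{t+\theta v}(U,U')\Big|\le\frac{\|v\|_\infty}{2}\,w^{t+\theta v}(U\cup U',Y).$$

**Proof of Lemma 1.** Put $C=\operatorname{diag}(v)$ and $G=G(t+\theta v)$. Differentiation gives
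$$\dot G=\tfrac12(CG+GC)-GCG .$$
Also $0\preceq G\preceq I$, so $\|G-\frac12I\|\le\frac12$.

For (a), the off-diagonal block is
$$\dot G_{A\bar A}=(\tfrac12I-G_{AA})C_{AA}G_{A\bar A}+G_{A\bar A}C_{\bar A\bar A}(\tfrac12I-G_{\bar A\bar A}).$$
Hence $\|\dot G_{A\bar A}\|_F\le\|v\|_\infty\|G_{A\bar A}\|_F$, and Grönwall's inequality gives the claim.

For (b), we have $\dot G_{UU'}=-G_{UY}C_{YY}G_{YU'}$ and $\|G_{UU'}\|\le\frac12$. Therefore
$$|2\langle G_{UU'},\dot G_{UU'}\rangle|\le\|v\|_\infty\|G_{UY}\|_F\|G_{U'Y}\|_F\le\frac{\|v\|_\infty}{2}\big(\|G_{UY}\|_F^2+\|G_{U'Y}\|_F^2\big).\qquad\blacksquare$$

Write $\Lambda=[-2,\ln\kappa+2]$, an interval of length $L$. Let $g_A(\alpha,\beta)$ denote $w^t(A,\bar A)$ when $t$ equals $\alpha$ on $A$ and $\beta$ on $\bar A$.

**Lemma 2.** *For every $A$ and every $t\in\mathbb R^N$,*
$$\iint_{\Lambda^2}g_A\ge\tfrac12\mathcal I(A),\qquad w^t(A,\bar A)\le\tfrac1{16}\mathcal I(A).$$

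**Proof of Lemma 2.** We may assume that both sides of the cut are nonempty. Put $a=e^\alpha$, $b=e^\beta$ and
$$S_b=\Sigma_{AA}-\Sigma_{A\bar A}(\Sigma_{\bar A\bar A}+bI)^{-1}\Sigma_{\bar AA}.$$
Its derivative in $b$ is $S_b'=\Sigma_{A\bar A}(\Sigma_{\bar A\bar A}+bI)^{-2}\Sigma_{\bar AA}\succeq0$. The block inverse formula gives
$$G_{A\bar A}=-\sqrt{ab}\,(S_b+aI)^{-1}\Sigma_{A\bar A}(\Sigma_{\bar A\bar A}+bI)^{-1},$$
so
$$g_A(\alpha,\beta)=ab\operatorname{tr}\big((S_b+aI)^{-2}S_b'\big). \tag{3}$$
Integrating first in $\alpha$ and then in $\beta$,
$$\iint_{\mathbb R^2}g_A=\int_0^\infty\operatorname{tr}(S_b^{-1}S_b')\,db=\ln\det\Sigma_{AA}-\ln\det S_0=\mathcal I(A).$$

Diagonalize $S_b$ in (3). For fixed $\beta$, the function $g_A(\cdot,\beta)$ is then a nonnegative combination of the translates $\psi(\cdot-\ln\mu)$, where $\psi(x)=e^x/(1+e^x)^2$ and $\mu$ is an eigenvalue of $S_b$. These eigenvalues lie in $[1,\kappa]$, because $I\preceq S_0\preceq S_b\preceq\Sigma_{AA}$. The same statement holds with the two variables exchanged.

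The probability density $\psi$ has mass $\tanh1>3/4$ on $[-2,2]$. Restricting the two variables to $\Lambda$ in turn thus retains at least $9/16$ of the integral. This proves the first inequality.

Since $\psi\le1/4$, we also have
$$g_A(0,0)\le\tfrac14\int g_A(\alpha,0)\,d\alpha\le\tfrac1{16}\mathcal I(A).$$
This bound holds for every positive definite matrix. Apply it to $T^{-1/2}\Sigma T^{-1/2}$, which has the same function $\mathcal I$ and whose matrix $G(0)$ is the original $G(t)$. $\blacksquare$

The next lemma is the main step. Let $J\ge1$ and $f:[N]\to\{0,\dots,2^J-1\}$. For $x\in\mathbb Z$, put $A_x=\{i:f_i<x\}$, and define
$$\mathrm{TV}_t(f)=\sum_{i<j}w^t_{ij}|f_i-f_j|=\sum_xw^t(A_x,\bar A_x).$$
Call $t$ *periodic* if $t_i$ depends only on $\lfloor(f_i-u)/\ell\rfloor\bmod4$, for some power of two $1\le\ell\le2^J$ and some integer $0\le u<4\ell$. Call $t$ *dyadic* if every $e^{t_i}$ is a power of two in $[1/8,16\kappa]$. There are $O(2^JL^4)$ periodic dyadic vectors.

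**Lemma 3.** *Some periodic dyadic $t$ satisfies*
$$\sum_x\mathcal I(A_x)\le32JL^3\,\mathrm{TV}_t(f).$$

**Proof of Lemma 3.** Let $\Theta$ be the maximum of $\mathrm{TV}_t(f)$ over periodic $t\in\Lambda^N$. By Lemma 2 we can fix $\alpha,\beta\in\Lambda$ such that
$$\sum_xg_{A_x}(\alpha,\beta)\ge\frac1{2L^2}\sum_x\mathcal I(A_x). \tag{4}$$
Let $t^{\ell,x}_i$ equal $\beta$ when $\lfloor(f_i-x)/\ell\rfloor$ is even and $\alpha$ when it is odd. Set
$$s_\ell=\sum_xw^{t^{\ell,x}}(A_x,\bar A_x).$$
For $\ell=2^J$ and any nontrivial cut $A_x$, the vector $t^{\ell,x}$ equals $\alpha$ on $A_x$ and $\beta$ elsewhere. So $s_{2^J}$ is the left side of (4). For $\ell=1$ only two vectors occur, so $s_1\le2\Theta$. We claim that
$$s_{2\ell}\le s_\ell+4(L+3)\Theta\qquad(\ell=1,2,4,\dots,2^{J-1}). \tag{5}$$

Fix a residue $u$ modulo $4\ell$. For every $x\equiv u$, we have $t^{\ell,x}=t^{\ell,u}$ and $t^{2\ell,x}=t^{2\ell,u}$. Put
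$$t(\theta)=(1-\theta)t^{\ell,u}+\theta t^{2\ell,u}\qquad(0\le\theta\le1).$$
Each $t(\theta)$ is periodic and lies in $\Lambda^N$. The difference $t(1)-t(0)$ has entries of magnitude at most $L$ and is supported on
$$Y=\{i:\lfloor(f_i-u)/\ell\rfloor\equiv1\text{ or }2\pmod4\}.$$
For $x\equiv u$, define
$$U_x=\{i:x-\ell/2\le f_i<x\},\qquad U_x'=\{i:x\le f_i<x+\ell/2\},$$
and let $\Phi(\theta)=\sum_{x\equiv u}w^{t(\theta)}(U_x,U_x')$.

The sets $U_x\cup U_x'$ are pairwise disjoint. If $i$ belongs to one of them and $j\in Y$, then $|f_i-f_j|\ge\ell/2$. The total weight of such pairs is therefore at most $2\Theta/\ell$. Lemma 1(b) gives
$$\Phi(1)\le\Phi(0)+L\Theta/\ell .$$

Next, consider a pair that is separated by $A_x$ but does not belong to $U_x\times U_x'$. It has $|f_i-f_j|\ge\ell/2$. The number of cuts with $x\equiv u$ that separate it is at most
$$\frac{|f_i-f_j|}{4\ell}+1\le\frac{3|f_i-f_j|}{\ell}.$$
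Consequently,
$$\sum_{x\equiv u}w^{t(1)}(A_x,\bar A_x)\le\Phi(1)+\frac{3\Theta}\ell\le\sum_{x\equiv u}w^{t(0)}(A_x,\bar A_x)+\frac{(L+3)\Theta}\ell .$$
Summing over the $4\ell$ residues proves (5).

Since $L\ge4$, we get $s_{2^J}\le(2+4J(L+3))\Theta\le8JL\Theta$. By (4), $\sum_x\mathcal I(A_x)\le16JL^3\Theta$.

Finally, round each entry of a maximizing $t$ to the nearest multiple of $\ln2$. The result is periodic and dyadic. By Lemma 1(a), this decreases $\mathrm{TV}_t(f)$ by a factor of at most two. $\blacksquare$

**Lemma 4** (Bourgain [21], in the form of [14])**.** *Given a semimetric $\rho$ on $[N]$, one can find in expected polynomial time functions $\varphi^1,\dots,\varphi^p:[N]\to\mathbb R$, each the distance to a subset, such that for all $i,j,k$,*
$$|\varphi^k_i-\varphi^k_j|\le\rho_{ij},\qquad\frac1p\sum_{l=1}^p|\varphi^l_i-\varphi^l_j|\ge\frac{\rho_{ij}}{C_0\log N}.$$
*Here $C_0$ is an absolute constant.*

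The last two lemmas concern the Deterministic Model. Let $\mathcal V'\subseteq\mathbb R^N$ be the direct sum of the row spaces of the clean clusters. Let $\Pi'(t)$ project onto $T^{1/2}\mathcal V'$. This projector has rank $Km$ and vanishes between different clusters. For $X\in\mathcal X$, put
$$\operatorname{err}(X)=\frac1{Kn^2}\sum_k\sum_{i,j\in C_k}(1-X_{ij}).$$

**Lemma 5.** *Let $X\in\mathcal X$, and draw $t=\gamma\sqrt\theta\,g$ as in Algorithm 1. Then*
$$Km\Big(\frac\gamma2\operatorname{err}(X)-h\Big)\le\frac{\gamma^2}2\,\mathbb E\sum_{i,j}\Pi'_{ij}(t)^2(1-X_{ij}).$$

**Proof of Lemma 5.** We use the classical Gaussian interpolation argument. Let
$$F(t)=\sum_k\ln\det(V_kT_{C_kC_k}V_k^\top).$$
Then $F(0)=0$, $\partial_iF=\Pi'_{ii}$ and $\partial_i\partial_jF=\mathbf 1_{i=j}\Pi'_{ii}-(\Pi'_{ij})^2$. Since $\Pi'$ is a projector and $X_{ii}=1$,
$$\langle\nabla^2F,X\rangle=\sum_{i,j}(\Pi'_{ij})^2(1-X_{ij}).$$
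The derivatives above are bounded, so Gaussian integration by parts gives
$$\frac d{d\theta}\,\mathbb E_gF(\gamma\sqrt\theta\,g)=\frac{\gamma^2}2\,\mathbb E_g\big\langle\nabla^2F(\gamma\sqrt\theta\,g),X\big\rangle .$$
Integrating over $[0,1]$ shows that the right side of the lemma equals $\mathbb EF(\gamma g)$.

By the Cauchy–Binet formula and Definition 2,
$$F(\gamma g)\ge\gamma\sum_k\ \max_{A\subseteq C_k,\ |A|=m}\ \sum_{i\in A}g_i\ -\ Kmh .$$
As $n\ge2m$, we can choose $m$ disjoint pairs in $C_k$ on which the average of $1-X_{ij}$ is at least its average over $C_k\times C_k$. Form $A$ by taking the point with the larger value of $g$ from each pair. The claim follows from
$$\mathbb E\max(g_i,g_j)=\sqrt{(1-X_{ij})/\pi}\ge(1-X_{ij})/2.\qquad\blacksquare$$

**Lemma 6.** *If $b$ coordinates of $t$ exceed $R$ in magnitude, then*
$$\|\Pi(t)-\Pi'(t)\|_F^2\le Km-r+4b+2e^{2R}\|Z\|_F^2/\sigma_r(D)^2 .$$

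**Proof of Lemma 6.** Put $P=\Pi(0)$ and $P'=\Pi'(0)$. Since $D^0(I-P')=0$ and $D^\top D\succeq\sigma_r(D)^2P$,
$$\|(I-P')P\|_F\le\|Z\|_F/\sigma_r(D).$$
Let $\mathcal V_0$ consist of the vectors $v\in\mathcal V$ for which both $v$ and $P'v$ vanish on the $b$ exceptional coordinates. Its codimension in $\mathcal V$ is at most $2b$.

Choose $U$ so that the columns of $T^{1/2}U$ form an orthonormal basis of $T^{1/2}\mathcal V_0$. Then $\|U\|\le e^{R/2}$ and
$$\|(I-\Pi'(t))T^{1/2}U\|_F\le\|T^{1/2}(I-P')U\|_F\le e^R\|(I-P')P\|_F .$$
Extending to an orthonormal basis of $T^{1/2}\mathcal V$ adds at most $2b$ to the squared left side. It remains to use the identity
$$\|\Pi(t)-\Pi'(t)\|_F^2=Km-r+2\|(I-\Pi'(t))\Pi(t)\|_F^2.\qquad\blacksquare$$

**Proof of Theorem 1.** Write $w\cdot\rho=\sum_{i<j}w_{ij}\rho_{ij}$. Let $\mathcal P$ be the polytope of semimetrics with entries in $[0,1]$ and $q\cdot\rho\ge1$. We first show how to compute, from any $\rho\in\mathcal P$, a cut $A$ and a dyadic $t$ such that
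$$\frac{\mathcal I(A)}{q(A,\bar A)}\le\Gamma\,(w^t\cdot\rho). \tag{6}$$

Let $Q=\sum_{i<j}q_{ij}$. Choose $J=O(\log N)$ with $H=2^J-1\ge2C_0NQ\log N$. Apply Lemma 4 to $\rho$. For each $k$, sort the values of $\varphi^k$, move the smallest to zero, and replace every consecutive gap $y$ by $\lfloor Hy\rfloor$. This produces $f^k:[N]\to\{0,\dots,H\}$ with
$$H|\varphi^k_i-\varphi^k_j|-N\le|f^k_i-f^k_j|\le H\rho_{ij}.$$
Enumerate the polynomially many periodic dyadic vectors of $f^1,\dots,f^p$, and let $t$ maximize $w^t\cdot\rho$ among them.

Choose $k\in[p]$ and $x\in[H]$ uniformly, and put $A=\{i:f^k_i<x\}$. Lemmas 3 and 4 give
$$\mathbb E\,\mathcal I(A)\le32JL^3\,(w^t\cdot\rho),\qquad\mathbb E\,q(A,\bar A)\ge\frac1{C_0\log N}-\frac{NQ}H\ge\frac1{2C_0\log N}.$$
Since $\mathcal I\ge0$, the best of these $pH$ cuts satisfies (6) with $\Gamma=64C_0JL^3\log N$.

*Part (a).* By (6), every $\rho\in\mathcal P$ has $w^t\cdot\rho\ge\mathrm{OPT}/\Gamma$ for some dyadic $t$. The minimax theorem gives one convex combination $w$ with $w\cdot\rho\ge\mathrm{OPT}/\Gamma$ throughout $\mathcal P$.

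The same bound holds for every semimetric with $q\cdot\rho=1$. Indeed, the demands are integers, so truncating its entries at one gives a member of $\mathcal P$. Linear programming duality for concurrent flow now yields the routing statement, and hence the lower bound on cuts. The upper bound is Lemma 2.

*Part (b).* For $z\ge0$, let
$$\mathcal P_z=\{\rho\in\mathcal P:\ w^t\cdot\rho\le z\text{ for all dyadic }t\}.$$
These inequalities are rational and have polynomial encoding length. By Lemma 2, if $z\ge\mathrm{OPT}/16$, then $\mathcal P_z$ contains the cut semimetric of an optimal set $A^*$ divided by $q(A^*,\overline{A^*})$.

Run the ellipsoid method [22] on $\mathcal P_z$. Separate queries outside $\mathcal P$ directly. At a query $\rho\in\mathcal P$, compute $A$ and $t$ as in (6). If $w^t\cdot\rho\le z$, stop and output $A$, whose ratio is at most $\Gamma z$. Otherwise return the violated inequality. After polynomially many queries, the run has either output a cut or certified that $\mathcal P_z$ is empty.

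Each $\mathcal I(A)$ is the logarithm of a rational number of polynomial size. So $\mathrm{OPT}$ is either zero or between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Try $z=0$, and then increasing powers of two starting below this range. A cut is output at some $z\le\mathrm{OPT}$. $\blacksquare$

**Proof of Theorem 2.** Fix the current $X$ and draw $t$ as in step 2. Let $W_{ij}=\mathbb E\,\Pi_{ij}(t)^2$. Each coordinate of $t$ exceeds $R$ in magnitude with probability at most $2e^{-R^2/(2\gamma^2)}=\delta m/(4n)$. Lemma 6 and (2) therefore give
$$\mathbb E\|\Pi(t)-\Pi'(t)\|_F^2\le Ks+\delta Km+\delta Km\le\Delta. \tag{7}$$
Since $\Pi'(t)$ vanishes between clusters, it follows that $\langle W,\mathbf 1\mathbf 1^\top-X^*\rangle\le\Delta$.

We have $\Delta\ge3$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/N$, every round has $\|\widehat W-W\|_1\le\Delta/4$. Assume this event.

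If step 3 updates $X$, then $\langle\widehat W,X^*-X\rangle\ge\Delta/2$. Also $\|\widehat W\|_F\le\|\widehat W\|_1=r\le N$. Projection onto $\mathcal X$ cannot increase the distance to $X^*$, so the update decreases $\|X-X^*\|_F^2$ by at least $\Delta^2/(4N^2)$. This quantity starts at no more than $N^2$. Hence the loop stops before its round limit.

At termination, $\langle W,\mathbf 1\mathbf 1^\top-X\rangle\le3\Delta$. The inequality $(\Pi'_{ij})^2\le2\Pi_{ij}^2+2(\Pi_{ij}-\Pi'_{ij})^2$ and (7) imply
$$\mathbb E\sum_{i,j}\Pi'_{ij}(t)^2(1-X_{ij})\le8\Delta .$$
Lemma 5 now gives
$$\operatorname{err}(X)\le2h/\gamma+24\gamma\delta=\eta .$$
All rows of $X$ and $X^*$ sum to $n$. Thus $\|X-X^*\|_1=2Nn\operatorname{err}(X)\le2\eta\|X^*\|_1$.

It remains to analyze step 4. In each cluster, choose the row of $X$ closest to the common row of $X^*$. These centers have $K$-median cost at most $2\|X-X^*\|_1$. If $y_i$ is the center that step 4 assigns to point $i$, the triangle inequality gives $\sum_i\|X_i^*-y_i\|_1=O(\eta Nn)$.

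Call $i$ good if $\|X_i^*-y_i\|_1<n$, and let $b=O(\eta N)$ count the other points. Rows of $X^*$ from different clusters are at distance $2n$, so no center serves good points from two clusters. At most $b/n$ clusters have no good point. Since there are at most $K$ centers, at most $b/n$ clusters have their good points divided among several centers. At most $2b$ points are therefore mislabeled. $\blacksquare$

**Proof of Theorem 3.** Assume $K\ge2$. Run Algorithm 1 with $\eta=1/40$ and $r=\operatorname{rank}D$. For small enough $c$, Theorem 2 applies and $s\le m/10$.

For every $i$, put $Q_i=\{j:X_{ij}>1/2\}$ and find a minimizer $A$ of
$$\lambda(A)+\frac mn\,|A\triangle Q_i| .$$
This function is submodular, so it can be minimized in polynomial time [22]. Take as a candidate the span of the data points outside $\operatorname{span}D_{\bar A}$.

On the event of Theorem 2, some row $i$ satisfies $\|X_i-X_i^*\|_1\le2\eta n$. If $i\in C_k$, then $|Q_i\triangle C_k|\le n/10$. The objective at $C_k$ is at most $m/5$, so the minimizer satisfies
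$$\lambda(A)\le m/5,\qquad|A\triangle C_k|\le3n/10 .$$
Any $m$ points of a cluster span its subspace. Hence $\operatorname{span}D_A$ contains $\mathcal S_k$, and $\operatorname{span}D_{\bar A}$ contains every other subspace. The space $\mathcal S_k\cap\operatorname{span}D_{\bar A}$ has dimension at most $m/5$, so it contains at most $m/5$ points of $C_k$. The candidate for this row is therefore $\mathcal S_k$.

Accept a candidate if it has dimension $m$ and the data points outside it have smaller rank than $D$. Every $\mathcal S_k$ passes, because $s<m$. Conversely, if a candidate passes, some cluster has fewer than $m$ points outside it. That cluster has at least $m$ points inside it, so the candidate is its subspace.

Repeat until a candidate is accepted, remove its points, and continue with the remaining clusters. The hypotheses are preserved, and each stage takes expected polynomial time.

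For (a), let $A\subseteq C_k$ have size $m$. The corresponding squared minor of $V_k$ is
$$\frac{\det(D_A^\top D_A)}{\prod_{j\le m}\sigma_j(D_{C_k})^2}.$$
The numerator is a positive integer, and the denominator is at most $(B^2Mn)^m$.

For (b), let $Y\in\mathbb R^{m\times n}$ contain the coordinates of one cluster in an orthonormal basis. The squared minor is $\det(Y_A)^2/\det(YY^\top)$. Since $\operatorname{tr}YY^\top=n$, the denominator is at most $(n/m)^m$.

By Gram–Schmidt, $\det(Y_A)^2$ is a product of independent variables $\xi_1,\dots,\xi_m$. Here $\xi_j$ is the squared length of the projection of a uniform unit vector onto $j$ coordinates. Multiplying $\xi_j$ by an independent $\chi_m^2$ variable gives a $\chi_j^2$ variable, so
$$\mathbb E\,\xi_j^{-1/4}=\frac{\mathbb E(\chi_j^2)^{-1/4}}{\mathbb E(\chi_m^2)^{-1/4}}=O\big((m/j)^{1/4}\big).$$
As $m^m/m!\le e^m$, we obtain $\mathbb E|\det Y_A|^{-1/2}\le C_1^m$ for an absolute constant $C_1$.

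There are at most $(en/m)^m$ choices of $A$. By Markov's inequality, with probability at least $1-e^{-m}$ all of them satisfy
$$\det(Y_A)^2\ge(C_1e^2n/m)^{-4m}.$$
Since $n/m\ge2$, this gives $h=O(\ln(n/m))$. A union bound over the clusters completes the proof. $\blacksquare$
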